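\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\Nv}{N^{\mathrm{var}}}
\newcommand{\Nd}{N^{\mathrm{dim}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hV}{\widehat{V}^{*}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Robust Reinforcement Learning Can Need Quadratically Many Samples:\\
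Minimax Rates for $\ell_p$ Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Markov decision process guards against simulator error by optimizing a policy for the worst model in a ball around the nominal one. Early guarantees for learning an $\epsilon$-optimal robust policy from a generative model were of order $S^2AH^4/\epsilon^2$, for $S$ states, $A$ actions and effective horizon $H$. For the usual divergences, the dependence on $S$ was later shown to be linear. We prove that this fails for every $\ell_p$ ball with $p>1$, and we give upper and lower bounds that match, up to logarithms, as functions of $S$, $A$, $H$, the radius and the accuracy. For $\ell_\infty$ balls (interval uncertainty) on large state spaces, the minimax sample complexity at radius $1/S$ is $\Theta(S^2AH^4/(\epsilon^2\log S))$. Thus both factors by which the early bounds exceed the non-robust rate can be necessary. For $1<p<\infty$, the worst radius costs $\widetilde\Theta(SAH^4/\epsilon^2+S^2AH^2/\epsilon)$. For $p<3/2$, even a constant radius forces the rate $\epsilon^{-1/(p-1)}$ on large state spaces. Finally, we show that planning in the empirical model loses a factor $\log S$ in the quadratic regime, and we give a debiased value iteration that is optimal there up to a constant.
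\end{abstract}

\section{Introduction}

Reinforcement learning (RL) policies are often trained in a simulator and then run on a system with somewhat different dynamics. The robust Markov decision process (RMDP) of Iyengar (2005) and Nilim and El Ghaoui (2005) prepares for this difference. It surrounds the simulator's nominal model with an uncertainty set and scores each policy by its worst value over that set. When the nominal model can only be sampled, one wants to know what this protection costs in data.

Consider $S$ states, $A$ actions, a discount factor $\gamma$ and the horizon $H=1/(1-\gamma)$. Without robustness, $\widetilde\Theta(SAH^3/\epsilon^2)$ samples from a generative model are necessary and sufficient (Azar et al., 2013; Li et al., 2020). The model has $S^2A$ parameters, so a good policy can be found long before the model is known. Panaganti and Kalathil (2022) proved the bound $\widetilde O(S^2AH^4/\epsilon^2)$ for total variation (TV) and chi-square uncertainty sets. They asked whether the two extra factors, $S$ and $H$, are inherent. The factor $S$ has since been removed for those sets and several others (Xu et al., 2023; Shi et al., 2023). This suggests that robust RL is always linear in $S$, and that planning in the empirical model is always enough.

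In this work we show that both conclusions fail for $\ell_p$ balls. This family includes Euclidean balls and the interval model, in which each transition probability has an error bar. Finding its tight sample complexity is posed as an open problem by Shi et al.\ (2023). We answer the following question: \textit{How many samples does any algorithm need to learn an $\epsilon$-optimal policy that is robust to $\ell_p$ perturbations, and which algorithm attains this number?}

\begin{table}[t]
\caption{Minimax sample complexity for small $\epsilon$, up to logarithms. The last two columns are proved here. The first row assumes $S\ge H^{q}$, where $1/p+1/q=1$. The second assumes $S\ge (H/\epsilon)^{1/(p-1)}$. The TV column is due to Shi et al.\ (2023). Section~\ref{sec:sc} treats general radii.}
\label{tab}
\begin{center}
\begin{tabular}{lcccc}
\toprule
Radius & Non-robust & $p=1$ (TV) & $1<p<\infty$ & $p=\infty$\\
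\midrule
Worst case & $\frac{SAH^3}{\epsilon^2}$ & $\frac{SAH^3}{\epsilon^2}$ & $\frac{SAH^4}{\epsilon^2}+\frac{S^2AH^2}{\epsilon}$ & $\frac{S^2AH^4}{\epsilon^2}$\\[2mm]
Constant & $\frac{SAH^3}{\epsilon^2}$ & $\frac{SAH^2}{\epsilon^2}$ & $SA\left(\frac{H}{\epsilon}\right)^{\max\{2,\frac1{p-1}\}}$ & $\frac{SAH^2}{\epsilon^2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\medskip\noindent\textbf{Our contributions:}

(1) We prove a lower bound for every $p\in(1,\infty]$ that holds against all adaptive algorithms. At the worst radius it is quadratic in $S$, up to a logarithm. For $p=\infty$ it is $\Omega(S^2AH^4/(\epsilon^2\log S))$. The rate of Panaganti and Kalathil (2022), which is loose for TV sets, is therefore the correct rate for interval uncertainty.

(2) We prove that their robust empirical value iteration (REVI) algorithm matches this lower bound up to logarithms. Together, the two bounds describe the dependence on all five parameters and show a phase transition at $p=3/2$. Table~\ref{tab} gives two special cases.

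(3) We show that the remaining logarithm is real. On large state spaces, REVI needs $\Theta(\log S)$ times more samples than the best algorithm. We construct a debiased algorithm that attains the lower bound up to a constant factor.

\subsection{Related Work}

\textbf{Robust RL:} Bounds quadratic in $S$ were obtained by Panaganti and Kalathil (2022) and Yang et al.\ (2022). Xu et al.\ (2023) obtained linear dependence for TV, chi-square, Kullback-Leibler (KL) and Wasserstein sets. Shi et al.\ (2023) settled the TV case and nearly settled the chi-square case. Recent work treats KL sets (Wang et al., 2026) and average rewards (Yang et al., 2026).

The closest works are Clavier et al.\ (2023), who state the bound $\widetilde O(SAH^4/\epsilon^2)$ for $\ell_p$ balls, and Clavier et al.\ (2024), who state sharper bounds that are also linear in $S$. Theorem~\ref{thm:lower} shows that for any fixed $p>1$, no bound of the form $SA\cdot\mathrm{poly}(H,1/\epsilon,\log S)$ holds for the sets \eqref{eq:ball} uniformly over radii and nominal models. Such a bound needs a further restriction. The obstruction is the constraint that probabilities be nonnegative. When this constraint is inactive, the robust Bellman operator is the nominal one minus a regularizer that does not depend on the model (Kumar et al., 2022).

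\textbf{Estimation of functionals:} Our lower bound uses the method of moment-matching priors (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). The gain of one logarithm over the plug-in estimator is known for properties of a single distribution (Valiant and Valiant, 2011; Jiao et al., 2018). The exponent $3/2$ also appears in the estimation of power sums (Jiao et al., 2015). Here the functional is defined by a constrained optimization, its argument depends on the data, and the output is a policy.

\textbf{Other related works:} We use the total variance argument of Azar et al.\ (2013), the leave-one-out device of Agarwal et al.\ (2020) and the monotone updates of Sidford et al.\ (2018). We also use deconvolution kernels (Stefanski and Carroll, 1990) and a description length argument (Dwork et al., 2015). Planning with known interval or $\ell_p$ sets is studied by Givan et al.\ (2000) and Asadi et al.\ (2026a,b).

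\textbf{Notations:} We write $PV=\sum_iP_iV_i$, $\spn(V)=\max V-\min V$ and $x_+=\max\{x,0\}$. An unmarked norm is the sup norm. Positive constants $c,C$ depend only on $p$ and may change from line to line.

\section{Preliminaries: RMDPs with $\ell_p$ Uncertainty Sets}

The state space $\Ss$ has $S\ge4$ elements, and there are $A\ge2$ actions. The rewards $r(s,a)\in[0,1]$ are known, and $\gamma\in[1/2,1)$. The nominal model $P^o=(P^o_{s,a})$ is unknown. A query $(s,a)$ to the generative model returns an independent sample from $P^o_{s,a}$.

\textbf{Uncertainty set:} Fix $p\in(1,\infty]$, its conjugate exponent $q\in[1,\infty)$, and a radius $\rho\in(0,1/2]$. With $\Delta(\Ss)$ the probability simplex, let
\begin{equation}\label{eq:ball}
\B(P)=\{\nu\in\Delta(\Ss):\|\nu-P\|_p\le\rho\},\qquad \sigma_P(V)=\min_{\nu\in\B(P)}\nu V .
\end{equation}
The uncertainty set is the product of the balls $\B(P^o_{s,a})$.

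\textbf{Robust value iteration:} The robust value $V^\pi$ of a stationary policy is its smallest discounted value over the uncertainty set, and $V^*=\max_\pi V^\pi$. Define
\[
(TV)(s)=\max_a\{r(s,a)+\gamma\sigma_{P^o_{s,a}}(V)\}.
\]
For a deterministic policy, define $T^\pi$ by taking $a=\pi(s)$. These operators are monotone $\gamma$-contractions with fixed points $V^*$ and $V^\pi$ (Iyengar, 2005). In particular, $V\le T^\pi V$ implies $V\le V^\pi$.

Fix $\epsilon\in(0,1]$. A policy is $\epsilon$-optimal if $\|V^*-V^\pi\|\le\epsilon$. Consider all adaptive algorithms that, on every instance, return an $\epsilon$-optimal stationary policy (possibly randomized) with probability at least $0.9$. The \textit{minimax sample complexity} $\SC$ is the smallest worst-case expected number of queries among them.

Our results are expressed through four quantities:
\begin{equation}\label{eq:par}
D=\min\{H,1/\rho\},\qquad d=\min\{S,\rho^{-q}\},\qquad \kappa=\rho\, d^{1/q},\qquad \alpha=\frac{\epsilon}{HD}.
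\end{equation}
Here $D$ is the scale of the span of a value function, and $\kappa=\min\{1,\rho S^{1/q}\}$ bounds the mass that the adversary can move. Moving that much mass involves about $d$ states. Finally, $\alpha$ is the precision, in probability mass, needed in one Bellman update.

\begin{lemma}\label{lem:basic}
Every $\nu\in\B(P)$ satisfies $\frac12\|\nu-P\|_1\le\kappa$. For any nominal model, $0\le V\le TV$ implies $V\le H$ and $\spn(V)\le2D$.
\end{lemma}

\textbf{Dual form:} Substituting $x=P-\nu$ in \eqref{eq:ball} gives
\begin{equation}\label{eq:R}
\sigma_P(V)=PV-R_P(V),\qquad R_P(V)=\max\Big\{xV:\ x\le P,\ \sum_ix_i=0,\ \|x\|_p\le\rho\Big\}.
\end{equation}
We use \eqref{eq:R} to define $\sigma_P$ for all $P\in\R_+^{\Ss}$. Given $V$ and multipliers $\eta,\lambda\ge0$, put
\begin{equation}\label{eq:Phi}
\phi_i(y)=\max_{-\rho\le x\le y}\big\{(V_i-\eta)x-\lambda|x/\rho|^p\big\},\qquad \Phi_{\eta,\lambda}(P)=\lambda+\sum_i\phi_i(P_i).
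\end{equation}
For $p=\infty$, take $\lambda=0$ and replace the penalty by the constraint $x\le\rho$. With $v_i=(V_i-\eta)_+$ and $\beta=p\lambda\rho^{-p}$, we have for $y>0$
\begin{equation}\label{eq:der}
\phi_i'(y)=(v_i-\beta y^{p-1})_+\quad(p<\infty),\qquad \phi_i'(y)=v_i\one\{y<\rho\}\quad(p=\infty).
\end{equation}
So $\phi_i$ is nonnegative, nondecreasing and concave on $[0,\infty)$.

\begin{lemma}\label{lem:dual}
Let $V\in[0,2D]^{\Ss}$ and $P\in\R_+^{\Ss}$. Then $R_P(V)$ is the minimum of $\Phi_{\eta,\lambda}(P)$ over $\eta\in[0,2D]$ and $\lambda\ge0$. The map $P\mapsto\sigma_P(V)$ is $2D$-Lipschitz in $\ell_1$. For each $\xi\in(0,1]$ there is a set $\Theta_\xi\subset[0,2D]^2$ of at most $CS(D/\xi)^2$ points such that, for all such $V$ and all $P\in\Delta(\Ss)$,
\[
0\le\min_{(\eta,\lambda)\in\Theta_\xi}\Phi_{\eta,\lambda}(P)-R_P(V)\le\xi .
\]
\end{lemma}

\section{Algorithms and Sample Complexity}

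\subsection{REVI and Debiased REVI}\label{sec:alg}

REVI (Panaganti and Kalathil, 2022) draws $N$ samples from each pair and forms the empirical distributions $\hP_{s,a}$. It runs $K$ steps of robust Q-value iteration from zero with $\hP$ as the nominal model, and returns the greedy policy.

Debiased REVI replaces $\sigma_{\hP}$ by an estimator $\widetilde\sigma$ with a parameter $L\ge1$. For a pair with nominal distribution $P$, it is built in three steps.

\textit{Step 1: make the noise Gaussian.} Draw a Poisson($N$) number of samples, so that the counts $N_i\sim\mathrm{Poi}(NP_i)$ are independent. Independently for each $i$, let $Y_i$ be the square root of a chi-square variable with $2N_i+1$ degrees of freedom. By the Poisson mixture formula for the noncentral chi-square law,
\begin{equation}\label{eq:gauss}
Y_i\ \text{ has exactly the law of }\ |\sqrt{2NP_i}+Z_i|,\qquad Z_i\sim\mathcal N(0,1).
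\end{equation}

\textit{Step 2: deconvolve.} Fix an even Schwartz probability density $\chi$ whose characteristic function $\widehat\chi$ is supported on $[-1,1]$. One example is the normalized square of the Fourier transform of a smooth even bump on $[-\frac12,\frac12]$. Let $\psi$ be the even function with Fourier transform $\widehat\chi(\omega/\sqrt L)e^{\omega^2/2}$.

\textit{Step 3: estimate the dual objective.} Let $\xi=\epsilon/(8H)$. For $V\in[0,2D]^{\Ss}$ with $\min V=0$, define
\begin{equation}\label{eq:est}
f_i(u)=V_i\frac{u^2}{2N}-\phi_i\Big(\frac{u^2}{2N}\Big),\qquad
\widetilde\sigma(V)=\max_{(\eta,\lambda)\in\Theta_{\xi/4}}\Big\{\sum_i(\psi*f_i)(Y_i)-\lambda\Big\}.
\end{equation}
For any other $V$, set $\widetilde\sigma(V)=\min V+\widetilde\sigma(\min\{V-\min V,2D\})$.

The map $\widetilde\sigma$ need not be monotone or nonexpansive. Algorithm~\ref{alg} therefore uses pessimistic updates and accepts only those that increase the value.

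\begin{algorithm}[t]
\caption{Debiased REVI}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, $L$. Set $\xi=\epsilon/(8H)$ and $K=\lceil H\log(2H/\epsilon)\rceil$.
\STATE Build $\widetilde\sigma_{s,a}$ for every pair as in \eqref{eq:est}. Set $V_0=0$ and choose any deterministic $\pi_0$.
\FOR{$k=0,\dots,K-1$}
\STATE $Q_k(s,a)=\min\{H,\ r(s,a)+\gamma\widetilde\sigma_{s,a}(V_k)-\xi\}$, rounded down to a multiple of $\xi$.
\STATE Where $\max_aQ_k(s,a)>V_k(s)$, let $V_{k+1}(s)$ be this maximum and $\pi_{k+1}(s)$ a maximizer.
\STATE At all other states, keep $V_{k+1}(s)=V_k(s)$ and $\pi_{k+1}(s)=\pi_k(s)$.
\ENDFOR
\STATE \textbf{Output:} $\pi_K$
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}\label{sec:sc}

The number of samples per pair is governed by a variance term and a dimension term:
\begin{equation}\label{eq:N}
\Nv=\frac{D^{-1}+\kappa}{\alpha^2},\qquad
\Nd=\begin{cases}
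\min\Big\{\dfrac S\alpha,\ \dfrac{S^{2-p}}{\rho^p\alpha},\ (\rho^p\alpha)^{-\frac1{p-1}}\Big\},&1<p<2,\\[3mm]
d/\alpha,&2\le p<\infty,\\[1mm]
\kappa d/\alpha^2,&p=\infty.
\end{cases}
\end{equation}
If $\rho\le S^{-1/q}$, then $\Nd=S/\alpha$ for every finite $p$, and $\Nd=\kappa S/\alpha^2$ for $p=\infty$. For $\delta\in(0,1)$, let $\iota=\log(2SAH/(\delta\epsilon))$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Run REVI with $K\ge K_0=H\log(48H^2/\epsilon)$ and $N\ge C(\iota\Nv+\Nd)$. Its output is $\epsilon$-optimal with probability at least $1-\delta$. If $\alpha\ge400\kappa$, the term $\Nd$ can be omitted.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
If $\epsilon\le c$, then $\SC\ge c\,SA\,\Nv$. If also $\alpha\le c\kappa$, then
\[
\SC\ \ge\ c\,SA\Big(\Nv+\frac{\Nd}{\log S}\Big).
\]
\end{theorem}

\begin{remark}[The worst radius]
Let $S\ge H^q$ and $\rho=S^{-1/q}$. Then $D=H$, $d=S$ and $\kappa=1$, which gives the first row of Table~\ref{tab}. At this radius the adversary can move a constant amount of mass, as it can in a TV ball of constant radius. For $p=\infty$, each error bar equals the average transition probability.
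\end{remark}

\begin{remark}[A constant radius]
For $\rho=1/2$ we have $\alpha=\epsilon/(2H)$ and $\kappa\ge1/2$, which gives the second row of Table~\ref{tab}. A number of samples per pair of order $\epsilon^{-2}$, with only logarithmic dependence on $S$, is possible exactly when $p=1$ or $p\ge3/2$.
\end{remark}

\begin{remark}[Scope]
The bounds match up to logarithms when $\epsilon\le c$, except in the window $c\kappa<\alpha<400\kappa$. This is a constant-factor range of $\epsilon$ in which the dimension term switches on. Above the window, the adversary's whole effect on one update is below the required precision.
\end{remark}

We next remove the logarithmic gap in the quadratic regime. Let
\[
G=\frac{\alpha^2\Nd}{H^2\iota^4}.
\]

\begin{theorem}[Debiased REVI]\label{thm:debias}
Suppose that $\rho\le S^{-1/q}$, $\alpha\le\kappa$ and $G\ge C$. Run Algorithm~\ref{alg} with $L=\frac14\log G$ and $N\ge C\Nd/\log G$. It uses $SAN$ samples in expectation, and its output is $\epsilon$-optimal with probability at least $1-\delta$.
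\end{theorem}

Combining Theorems~\ref{thm:lower} and \ref{thm:debias} gives the following.

\begin{corollary}[Exact Order]\label{cor}
Take $\delta=0.1$. If $\rho\le S^{-1/q}$, $\epsilon\le c$, $\alpha\le c\kappa$ and $G\ge\max\{C,\sqrt S\}$, then $\SC=\Theta(SA\,\Nd/\log S)$. In particular, for $\rho=S^{-1/q}$, any $A$, $H$ and $\epsilon\le c$, and all sufficiently large $S$,
\[
\SC=\Theta\Big(\frac{S^2AH^4}{\epsilon^2\log S}\Big)\quad(p=\infty),\qquad
\SC=\Theta\Big(\frac{S^2AH^2}{\epsilon\log S}\Big)\quad(1<p<\infty).
\]
The implied constants depend only on $p$. For $p=\infty$, it suffices that $S\ge CH^4\iota^8$.
\end{corollary}

\section{Why Do We Need More Than the Empirical Model?}

Theorem~\ref{thm:debias} improves on Theorem~\ref{thm:upper}, but this could reflect a loose analysis of REVI. The next result shows that it does not.

\begin{theorem}[Plug-in Gap]\label{thm:gap}
Take $\delta=0.1$, and suppose that $\rho\le S^{-1/q}$, $\epsilon\le c$, $\alpha\le c\kappa$ and $G\ge C$. For every $N\le c\Nd$ and $K\ge K_0$, there is an instance on which REVI fails to return an $\epsilon$-optimal policy with probability greater than $0.1$.
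\end{theorem}

In the regime of Corollary~\ref{cor}, REVI therefore needs $\Theta(SA\,\Nd)$ samples, which is $\Theta(\log S)$ times the optimum. The reason is that $\sigma_P(V)$ is convex in $P$. Sampling noise makes a spread-out distribution look uneven, and an uneven distribution is more expensive for an $\ell_p$ adversary to remove. So REVI overrates an action whose chance of success is divided among many next states.

\section{Sample Complexity Analysis}

This section states the main steps. All proofs are in the appendix.

\subsection{Upper bound for REVI}

For TV sets, the dual objective is linear in $P$, so its empirical version is unbiased. For $p>1$ it is not linear, and its bias produces the term $\Nd$.

\begin{lemma}\label{lem:bias}
Let $\hP$ be the empirical distribution of $N$ samples from $P$. For $V\in[0,2D]^{\Ss}$ and $(\eta,\lambda)\in[0,2D]^2$, we have $0\le\Phi_{\eta,\lambda}(P)-\E\Phi_{\eta,\lambda}(\hP)\le CD\,b(N)$, where
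\[
b(N)=\begin{cases}
\min\{S/N,\ \rho^{-p}S^{2-p}/N,\ \rho^{-p}N^{1-p}\},&1<p<2,\\
d/N,&2\le p<\infty,\\
\sqrt{\kappa d/N}+d/N,&p=\infty.
\end{cases}
\]
\end{lemma}

The empirical dual objective is also a self-bounding function of the samples. Its fluctuation is therefore controlled by the movable mass $\kappa$.

\begin{proposition}\label{prop:one}
Fix $P$, a vector $V$ with $\spn(V)\le2D$, and $t\ge\iota$. Let $N\ge C(t\Nv+\Nd)$, where $\Nd$ may be omitted if $\alpha\ge400\kappa$. With probability at least $1-e^{-t}$,
\[
|\sigma_{\hP}(V)-\sigma_P(V)|\le\frac{\alpha}{100}\big(D+\Var_\nu(V)\big)\qquad\text{for all }\nu\in\B(P).
\]
\end{proposition}

Errors of this form add up to $O(\alpha DH)=O(\epsilon)$ along a trajectory.

\begin{lemma}\label{lem:prop}
Let $\nu$ be a stochastic matrix, let $0\le U\le2D$, and put $w=\frac\alpha{24}(2D+\gamma\Var_\nu(U))$, with the variance taken row by row. If $U\le\gamma\nu U+1+w$, then $(I-\gamma\nu)^{-1}w\le\epsilon/2$.
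\end{lemma}

\subsection{Lower bound}

The mechanism is easiest to see for $p=\infty$ and $\rho=1/S$. Let $V$ be the indicator of a set $\cF$ containing half of the states. Then
\[
\sigma_P(V)=\sum_{i\in\cF}(P_i-1/S)_+ .
\]
So one Bellman update computes a distance from uniformity, and estimating such a distance needs nearly $S$ samples. Moreover, $P$ can put constant mass on $\cF$ while the worst model puts almost none. The noise is then large at every step, although the worst-case trajectory has little variance. This is the source of the extra factor $H$.

The next proposition turns a hard estimation problem for one update into a hard policy learning problem.

\begin{proposition}\label{prop:red}
Let $\cL\subset\Ss$ with $|\cL|\ge S/2$, and let $V\in[0,D]^{\Ss}$ vanish on $\cL$. Let $\Pi_0,\Pi_1$ be laws of probability vectors that are constant on $\cL$. Suppose that for some $\ell_0,\ell_1\in[0,2]$ and some integer $n\ge1$:
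\begin{enumerate}
\item[(a)] $\ell_1-\ell_0\ge400\alpha D$;
\item[(b)] $|\sigma_P(V)-\ell_j|\le10\alpha D$ with probability at least $0.99$ when $P\sim\Pi_j$;
\item[(c)] the two laws of $n$ samples from a single draw $P\sim\Pi_j$ are within $0.02$ in total variation.
\end{enumerate}
Then $\SC\ge SAn/320$.
\end{proposition}

For finite $p$, the optimal multipliers depend on $P$. A change of multipliers can cancel a difference in the dual objective. We prevent this with priors under which the adversary removes the same expected mass at different costs. This is option (i) below.

\begin{lemma}\label{lem:prior}
For every integer $L\ge1$ and every $h\in(0,c]$, there are random variables $X_0,X_1\ge0$ with $\E X_0=\E X_1$ and $\E|X_j-1|^3\le Ch^3$, such that the mixtures $\E\,\mathrm{Poi}(nX_j)$ are within $2^{-L}$ in total variation for every real $0<n\le c/(h^2L)$. In addition, either one of the following can be arranged:
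\begin{enumerate}
\item[(i)] $\E(X_1-1)_+=\E(X_0-1)_+$ and $\E(1-X_1)_+^2-\E(1-X_0)_+^2\ge ch^2$;
\item[(ii)] $\E(X_1-1)_+-\E(X_0-1)_+\ge ch$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound for Debiased REVI}

In expectation, convolution with $\psi$ replaces the Gaussian noise in \eqref{eq:gauss} by noise of variance $O(1/L)$. The bias is then that of $NL$ samples. The price is a factor $e^{O(L)}$ in the fluctuation, which is affordable because fluctuations cancel across next states.

\begin{proposition}\label{prop:deb}
Suppose that $\rho\le S^{-1/q}$, $\alpha\le\kappa$, $L\ge1$ and $NL\ge C\Nd$. Fix $P$, a vector $V$ with $\spn(V)\le2D$, and $t\ge\iota$. With probability at least $1-e^{-t}$,
\[
|\widetilde\sigma(V)-\sigma_P(V)|\le\frac\xi2+\frac{CD\,t\,Le^L}{\sqrt{\Nd}} .
\]
\end{proposition}

\section{Conclusion and Future Work}

We characterized the sample complexity of robust RL with $\ell_p$ uncertainty sets. Among these sets, only the TV ball has a sample complexity that is linear in the number of states at every radius. Interval uncertainty can cost both an extra factor $H$ and an extra factor $S/\log S$ over non-robust RL. In that regime, an optimal algorithm must do more than solve the empirical RMDP.

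Some questions remain. We did not determine the complexity for $1\ll\epsilon\le H$, or the exact logarithmic factors outside the regime of Corollary~\ref{cor}. Our constants are not uniform in $p$. It would also be useful to know how large the plug-in bias is in practical interval models.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item A. Agarwal, S. Kakade and L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. \textit{COLT}.
\item A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri and C. Pagano (2026a). Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229.
\item A. Asadi, K. Chatterjee, A. Montaseri and A. Shafiee (2026b). On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459.
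\item M. G. Azar, R. Munos and H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \textit{Machine Learning}.
\item S. Boucheron, G. Lugosi and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Annals of Statistics}.
\item P. Clavier, E. Le Pennec and M. Geist (2023). Towards minimax optimality of model-based robust reinforcement learning. arXiv:2302.05372.
\item P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman and M. Geist (2024). Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. \textit{NeurIPS}.
\item C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. \textit{NeurIPS}.
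\item R. Givan, S. Leach and T. Dean (2000). Bounded-parameter Markov decision processes. \textit{Artificial Intelligence}.
\item G. Iyengar (2005). Robust dynamic programming. \textit{Mathematics of Operations Research}.
\item J. Jiao, Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. \textit{IEEE Trans.\ Inf.\ Theory}.
\item J. Jiao, K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. \textit{IEEE Trans.\ Inf.\ Theory}.
\item N. Kumar, K. Levy, K. Wang and S. Mannor (2022). Efficient policy iteration for robust Markov decision processes via regularization. arXiv:2205.14327.
\item O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields}.
\item G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. \textit{NeurIPS}.
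\item A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. \textit{Operations Research}.
\item K. Panaganti and D. Kalathil (2022). Sample complexity of robust reinforcement learning with a generative model. \textit{AISTATS}. arXiv:2112.01506.
\item L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, revised 2025.
\item A. Sidford, M. Wang, X. Wu, L. Yang and Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \textit{NeurIPS}.
\item L. Stefanski and R. Carroll (1990). Deconvoluting kernel density estimators. \textit{Statistics}.
\item G. Valiant and P. Valiant (2011). The power of linear estimators. \textit{FOCS}.
\item R. Vershynin (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
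\item Y. Wang, Z. Deng, N. Bastian and S. Zou (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
\item Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \textit{IEEE Trans.\ Inf.\ Theory}.
\item Z. Xu, K. Panaganti and D. Kalathil (2023). Improved sample complexity bounds for distributionally robust reinforcement learning. \textit{AISTATS}. arXiv:2303.02783.
\item W. Yang, L. Zhang and Z. Zhang (2022). Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. \textit{Annals of Statistics}.
\item Y. Yang, Y. Chen and Y. Chi (2026). Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
\end{list}}

\appendix
\section*{Appendix}

\section{Useful Technical Results}

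We use the inequalities of Bernstein, McDiarmid, Efron--Stein and Pinsker in their textbook forms, together with four other known facts.

\begin{lemma}[Self-bounding functions; Boucheron et al., 2013, Theorem 6.12]\label{lem:sb}
Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all but the $j$th. Suppose that $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then $|Z-\E Z|\le\sqrt{2t\,\E Z}+t$ with probability at least $1-2e^{-t}$.
\end{lemma}

\begin{lemma}[Consequence of Vershynin, 2018, Theorem 2.8.1]\label{lem:subexp}
Let $W_i$ be independent centered variables with sub-exponential norms at most $a_i$. For $t\ge1$, we have $|\sum_iW_i|\le Ct\|a\|_2$ with probability at least $1-2e^{-t}$.
\end{lemma}

\begin{lemma}[Poisson mixtures; see also Jiao et al., 2018]\label{lem:poi}
Let $X_0,X_1\ge0$ lie within $b$ of a number $m>0$ and have the same first $2L$ moments. If $nb^2/m\le L/e$, the mixtures $\mu_j=\E\,\mathrm{Poi}(nX_j)$ are within $2^{-L}$ in total variation.
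\end{lemma}
\begin{proof}
We have $\sum_k\mathrm{Poi}_{nx}(k)\mathrm{Poi}_{ny}(k)/\mathrm{Poi}_{nm}(k)=e^{n(x-m)(y-m)/m}$. By the Cauchy--Schwarz inequality and $i!\ge(i/e)^i$,
\[
\|\mu_1-\mu_0\|_1^2\le\sum_{i\ge0}\frac{(n/m)^i}{i!}\big(\E(X_1-m)^i-\E(X_0-m)^i\big)^2\le4\sum_{i>2L}(L/i)^i\le4\cdot4^{-L}.\qedhere
\]
\end{proof}

\begin{lemma}[Chebyshev points]\label{lem:cheb}
Let $z_j=a+b\sin^2(j\pi/(2n))$ for $0\le j\le n$, where $b>0$, and let $\Omega(z)=\prod_j(z-z_j)$. For $0<J<n$, we have $|\Omega'(z_j)|\ge|\Omega'(z_J)|$ for all $j$, and
\[
\sum_{j\ne J}\frac1{z_J-z_j}=\frac14\Big(\frac1{z_J-z_0}+\frac1{z_J-z_n}\Big).
\]
\end{lemma}
\begin{proof}
Map $[a,a+b]$ affinely onto $[-1,1]$. Up to a constant factor, $\Omega=(1-x^2)T_n'$, where $T_n$ is the Chebyshev polynomial. Chebyshev's differential equation gives $\Omega'=-xT_n'-n^2T_n$. So $|\Omega'|$ is $n^2$ at the interior nodes and $2n^2$ at the endpoints. At an interior node, the sum equals $\Omega''/(2\Omega')=-x/(2(1-x^2))$.
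\end{proof}

\section{Proofs of the Theorems}

\subsection{Preliminary Results}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
H\"older's inequality gives $\frac12\|\nu-P\|_1\le\min\{1,\rho S^{1/q}\}=\kappa$. Now let $0\le V\le TV$. Then $\max V\le1+\gamma\max V$, so $V\le H$. Mixing $P$ with weight $\rho/2$ on a minimizer of $V$ gives an element of $\B(P)$. Hence $\max V\le1+\max V-\frac\rho2\spn(V)$, and $\spn(V)\le2/\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dual}}]
Add the redundant constraint $x\ge-\rho$ to \eqref{eq:R}. Dualize the constraint $\sum_ix_i=0$ and, for finite $p$, the constraint $\|x/\rho\|_p^p\le1$. The point $x=0$ is feasible and satisfies the only nonlinear constraint strictly. So $R_P(V)=\min\Phi_{\eta,\lambda}(P)$ over $\eta\in\R$ and $\lambda\ge0$. Each $\phi_i$ is nonincreasing in $\eta$ for $\eta\le0$ and nondecreasing for $\eta\ge2D$. We may therefore take $\eta\in[0,2D]$.

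By \eqref{eq:der}, $0\le V_i-\phi_i'\le2D$. So $\sigma_P(V)$ is a maximum of functions of $P$ that are $2D$-Lipschitz in $\ell_1$.

For $P\in\Delta(\Ss)$, an optimal $\lambda$ satisfies $\lambda\le R_P(V)\le2\kappa D\le 2D$. Increasing $\lambda$ by at most $\xi/2$ increases $\Phi$ by at most $\xi/2$. Also $\Phi$ is $S$-Lipschitz in $\eta$. A grid on $[0,2D]^2$ that includes the endpoints, with meshes at most $\xi/(2S)$ in $\eta$ and $\xi/2$ in $\lambda$, therefore suffices.
\end{proof}

For later use, \eqref{eq:der} also shows that for finite $p$ and almost every $y>0$,
\begin{equation}\label{eq:curv}
y\,|\phi_i''(y)|\le(p-1)v_i\le2(p-1)D .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
Fix $i$, and write $x=P_i$ and $Y=\hP_i$. Then $\E Y=x$ and $\Var(Y)\le x/N$. The gap $g_i=\phi_i(x)-\E\phi_i(Y)$ is nonnegative by concavity. It is zero if $x=0$, so assume $x>0$.

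\textit{Any finite $p$.} By \eqref{eq:curv}, $\phi_i(y)+2(p-1)Dy\log y$ is convex. Hence
\[
g_i\le CD\,\E[Y\log(Y/x)]\le CD\,\Var(Y)/x\le CD/N,
\]
and $\sum_ig_i\le CDS/N$.

\textit{The case $2\le p<\infty$.} The second derivative vanishes unless $\beta y^{p-1}\le v_i$. Since $\beta\le2pD\rho^{-p}$,
\[
|\phi_i''|\le(p-1)\beta^{\frac1{p-1}}v_i^{\frac{p-2}{p-1}}\le CD\rho^{-q}.
\]
So $g_i\le CD\rho^{-q}x/N$, and $\sum_ig_i\le CD\rho^{-q}/N$.

\textit{The case $p<2$.} The function $\phi_i(y)+\lambda\rho^{-p}y^p$ is convex, so $g_i\le2D\rho^{-p}(\E Y^p-x^p)$. Jensen's inequality under the size-biased law of $Y$ gives
\[
\E Y^p\le x(x+1/N)^{p-1}\le x^p+\min\{x^{p-1}/N,\ xN^{1-p}\}.
\]
Now sum over $i$, using $\sum_iP_i^{p-1}\le S^{2-p}$.

\textit{The case $p=\infty$.} The gap is $v_i\E(Y-\rho)_+$ if $x\le\rho$, and $v_i\E(\rho-Y)_+$ otherwise. In both cases,
\[
g_i\le2D\,\E\big(|Y-x|-|x-\rho|\big)_+\le2D\min\Big\{\sqrt{\frac xN},\ \frac{x}{4N|x-\rho|}\Big\}.
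\]
At most $2d$ coordinates lie in $[\rho/2,2\rho]$. They contribute at most $CDd\sqrt{\rho/N}=CD\sqrt{\kappa d/N}$. Every other coordinate contributes at most $(D/N)\min\{1,x/\rho\}$, and these terms sum to at most $Dd/N$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:one}}]
Translate $V$ into $[0,2D]^{\Ss}$, and note that $\alpha D=\epsilon/H\le1$. Let $\zeta$ be a small constant, to be fixed at the end. Put
\[
\Theta=\Theta_{\zeta\alpha D},\qquad t'=t+\log(2|\Theta|+2),\qquad u=4Dt'/N .
\]
Since $t\ge\iota$, the ratio $t'/t$ is bounded in terms of $\zeta$. So if the constant in the hypothesis on $N$ is large enough,
\begin{equation}\label{eq:u}
u(1+\kappa D)\le(\zeta\alpha D)^2 .
\end{equation}
We bound the two terms of $\sigma_P(V)=PV-R_P(V)$ separately.

\textit{The linear term.} By Lemma~\ref{lem:basic}, $\Var_P(V)\le\Var_\nu(V)+4\kappa D^2$ for every $\nu\in\B(P)$. By Bernstein's inequality and \eqref{eq:u}, with probability at least $1-2e^{-t'}$,
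\[
|(\hP-P)V|\le\sqrt{u\Var_\nu(V)/D}+\sqrt{2u\kappa D}+u\le4\zeta\alpha\big(D+\Var_\nu(V)\big).
\]

\textit{The nonlinear term.} Both $R_P(V)$ and $R_{\hP}(V)$ lie in $[0,2\kappa D]$. If $\alpha\ge400\kappa$, they differ by at most $\alpha D/200$, which suffices. So assume $\alpha<400\kappa$. Then Lemma~\ref{lem:bias} and $N\ge C\Nd$ make the bias at most $\zeta\alpha D$ at every point of $\Theta$.

Fix a point of $\Theta$. Write $\widehat\Phi=\Phi_{\eta,\lambda}(\hP)$, $\overline\Phi=\E\widehat\Phi$ and $Z=N\widehat\Phi/(2D)$. Define $Z_j$ by deleting the $j$th sample while still dividing the counts $N_i$ by $N$. Since $0\le\phi_i'\le2D$, we have $0\le Z-Z_j\le1$. By concavity and $\phi_i(0)\ge0$,
\[
\sum_j(Z-Z_j)=\frac N{2D}\sum_{i:N_i\ge1}N_i\Big[\phi_i\Big(\frac{N_i}N\Big)-\phi_i\Big(\frac{N_i-1}N\Big)\Big]\le Z .
\]
Lemma~\ref{lem:sb} gives $|\widehat\Phi-\overline\Phi|\le(u\overline\Phi)^{1/2}+u$ on all of $\Theta$, with probability at least $1-2|\Theta|e^{-t'}$. Considering the cases $\overline\Phi\ge u$ and $\overline\Phi<u$, we get $|\widehat\Phi^{1/2}-\overline\Phi^{1/2}|\le2\sqrt u$. The same bound holds for the square roots of the two minima over $\Theta$. Since $\min_\Theta\overline\Phi\le2\kappa D+1$,
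\[
\big|\min_\Theta\widehat\Phi-\min_\Theta\overline\Phi\big|\le4\sqrt{u(2\kappa D+1)}+4u\le10\zeta\alpha D .
\]
Adding the bias and the two grid errors gives $|R_{\hP}(V)-R_P(V)|\le13\zeta\alpha D$. Take $\zeta=1/1700$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prop}}]
Squares are taken entrywise. The hypothesis gives $U^2-(\gamma\nu U)^2\le4D(1+w)$. Therefore
\[
\gamma\Var_\nu(U)\le\gamma\nu U^2-(\gamma\nu U)^2\le-(I-\gamma\nu)U^2+4D(1+w).
\]
Let $W=(I-\gamma\nu)^{-1}w$. Applying the nonnegative matrix $(I-\gamma\nu)^{-1}$ gives $W\le\frac{\alpha D}{24}(6H+4W)$. Since $\alpha D=\epsilon/H\le1$, we get $W\le\epsilon/4+W/6$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $\hV$ and $\widehat Q^*$ be the optimal robust value and action-value functions of the empirical RMDP. By Lemma~\ref{lem:basic}, $\spn(\hV)\le2D$.

\textit{1) Removing the dependence on the data.} For a state $s$ and $z\in[0,H]$, replace coordinate $s$ of the empirical Bellman operator by the constant $z$. Call its fixed point $V^{s,z}$. This vector is independent of the samples at $s$, is $1$-Lipschitz in $z$, and equals $\hV$ when $z=\hV(s)$. The truncation $\min\{V^{s,z},\min V^{s,z}+2D\}$ has the same three properties, and its span is at most $2D$.

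Apply Proposition~\ref{prop:one} with $t=C\iota$ to these truncations, for all $(s,a)$ and all $z$ in a grid of mesh $\alpha D/100$. Moving $V$ by $z'$ in sup norm changes $\sigma_P(V)$, $\sigma_{\hP}(V)$ and $\Var_\nu(V)^{1/2}$ by at most $z'$. So with probability at least $1-\delta$, for all $(s,a)$ and $\nu\in\B(P^o_{s,a})$,
\begin{equation}\label{eq:loo}
|\sigma_{\hP_{s,a}}(\hV)-\sigma_{P^o_{s,a}}(\hV)|\le\frac\alpha{24}\big(D+\Var_\nu(\hV)\big).
\end{equation}
For a kernel $\nu$, write $w=\frac\alpha{24}(2D+\gamma\Var_\nu(\hV))$.

\textit{2) The output policy.} The output $\pi$ satisfies
\begin{equation}\label{eq:greedy}
\widehat Q^*(s,\pi(s))\ge\hV(s)-2\gamma^KH\ge\hV(s)-\alpha D/24 .
\end{equation}
Let $\nu$ be a worst-case kernel for $\pi$ in the true RMDP, so that $V^\pi=r^\pi+\gamma\nu V^\pi$. By \eqref{eq:loo} and \eqref{eq:greedy}, $\hV\le r^\pi+\gamma\nu\hV+w$. Lemma~\ref{lem:prop} applies to $U=\hV-\min\hV$, and gives $\hV-V^\pi\le(I-\gamma\nu)^{-1}w\le\epsilon/2$.

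\textit{3) The optimal policy.} Let $\pi^*$ be optimal in the true RMDP. Now let row $s$ of $\nu$ attain $\sigma_{P^o_{s,\pi^*(s)}}(\hV)$. Then $\hV\ge r^{\pi^*}+\gamma\nu\hV-w$ and $V^*\le r^{\pi^*}+\gamma\nu V^*$. Since $\hV\le H$, Lemma~\ref{lem:prop} applies to $U=\max\hV-\hV$, and gives $V^*-\hV\le\epsilon/2$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:red}}]
Condition each $\Pi_j$ on the event in (b). The distance in (c) is then at most $0.04$. Put $g=400\alpha D=400\epsilon/H$.

\textit{1) A random instance.} At a state $i\notin\cL$, every action has the same nominal distribution $P^{(i)}$. It moves to a uniform state of $\cL$ with probability $1/(1+V_i)$, and otherwise stays at $i$. The reward is $V_i-\gamma\sigma_{P^{(i)}}(V)$. It lies in $[0,3]$, because $V_i-1-\rho V_i\le\sigma_{P^{(i)}}(V)\le V_i$ and $V_i\le D$.

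At each $s\in\cL$, independently choose a uniform \textit{good} action. Draw its nominal distribution from $\Pi_1$, and draw those of the other actions independently from $\Pi_0$. All rewards on $\cL$ equal $-\gamma(\ell_1-g/40)\in[-2,0]$. The rewards do not depend on the random choices. Mapping them affinely into $[0,1]$ divides all value gaps by $5$.

\textit{2) An $\epsilon$-optimal policy finds most good actions.} Let $\Gamma(s,a)=r(s,a)+\gamma\sigma_{P^o_{s,a}}(V)-V(s)$. It is zero outside $\cL$. On $\cL$, it lies in $[0,\gamma g/20]$ for the good action and is at most $-19\gamma g/20$ for the others. In particular $TV\ge V$, so $V^*\ge V$.

Choose a minimizer $\nu_{s,a}$ for each $\sigma_{P^o_{s,a}}(V)$. By averaging over permutations of $\cL$, we can take it constant on $\cL$. We can also take $\nu_{s,a}(\cL)\ge P^o_{s,a}(\cL)$. Indeed, returning to $\cL$ any mass taken from it increases neither the norm of the perturbation nor the objective.

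Fix a policy $\pi$. Let $f$ be its probability of playing the good action, averaged over $s\in\cL$. Run $\pi$ under $\nu$ from a uniform state of $\cL$, and let $W$ be the expected discounted time spent in $\cL$. The law of the state is constant on $\cL$ at every time. Summing $\Gamma$ along the trajectory therefore gives
\begin{equation}\label{eq:avg}
\frac1{|\cL|}\sum_{s\in\cL}V^\pi(s)\le W\gamma g\,(f-0.95).
\end{equation}
To bound $W$, let $U=V+\one_{\Ss\setminus\cL}$. For $i\notin\cL$,
\[
U_i-\gamma\nu_{i,a}U\ge\big(V_i-P^{(i)}V\big)+P^{(i)}(\cL)=1 .
\]
For $s\in\cL$, we have $U_s-\gamma\nu_{s,a}U\ge-4$. The expected discounted sum of these quantities is the initial value of $U$, which is zero. Hence $0\ge(H-W)-4W$, so $W\ge H/5$.

If $f\le0.8$, then \eqref{eq:avg} and $V^*\ge V$ give a state with a gap of at least $\frac H5\cdot\frac12\cdot0.15g=6\epsilon$. This exceeds $\epsilon$ after rescaling. A correct algorithm therefore has $\E f\ge0.9\cdot0.8=0.72$.

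\textit{3) Finding them is expensive.} Fix $s\in\cL$, and let $\widehat a$ be an action drawn from the output policy at $s$. Let $N_s$ be the number of queries at $s$, and put $B=An/20$. Let $\mathbb P_a$ be the law of the experiment given that $a$ is good at $s$. Let $\mathbb P_0$ be the law when all actions at $s$ are drawn from $\Pi_0$.

Couple $\mathbb P_a$ and $\mathbb P_0$ so that the first $n$ samples of $(s,a)$ agree with probability at least $0.96$. Let the samples of all other pairs and the algorithm's own randomness agree always. On this event, the two runs coincide until sample $n+1$ of $(s,a)$ is requested. Thus
\[
\mathbb P_a(\widehat a=a,\ N_s\le B)\le\mathbb P_0(\widehat a=a)+\mathbb P_0(E_a)+0.04,
\]
where $E_a$ is the event that more than $n$ of the first $\lfloor B\rfloor$ queries at $s$ go to $a$. At most $B/n$ of the events $E_a$ occur together. Average over $a$ and $s$, and apply Markov's inequality to $N_s$. If $N_{\mathrm{total}}$ is the expected number of queries, we get
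\[
0.72\le\E f\le\frac1A+\frac1{20}+0.04+\frac{N_{\mathrm{total}}}{|\cL|B}.
\]
Since $A\ge2$, this gives $N_{\mathrm{total}}\ge0.13\,|\cL|B\ge SAn/320$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prior}}]
We start from Chebyshev points and replace one of them by a tight cluster of six points. The divided difference on the resulting set annihilates polynomials of high degree, yet almost all of its mass lies on the cluster.

Let $M$ be a large absolute constant, and let $h\le1/M$. Put
\[
J=\min\{L,\lfloor1/(Mh)\rfloor\},\qquad b=MhL^2/J,\qquad z_j=a+b\sin^2\frac{j\pi}{4L}\quad(0\le j\le2L),
\]
where $a$ is chosen so that $z_J=1$. Then $a\ge1-MhJ\ge0$, and
\begin{equation}\label{eq:sep}
|z_j-1|=b\,\Big|\sin\frac{(j-J)\pi}{4L}\Big|\sin\frac{(j+J)\pi}{4L}\ge b\,\frac{|j-J|}{2L}\cdot\frac J{2L}=\frac{Mh|j-J|}4 .
\end{equation}
Let $\mathcal Z$ consist of the points $z_j$ with $j\ne J$ and the points $1+hu$ with $u\in\{\pm1,\pm3,\pm5\}$. With $\Omega$ as in Lemma~\ref{lem:cheb}, define a signed measure on $\mathcal Z$ by
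\[
\omega(z)=\frac{5!\,(2h)^5\,\Omega'(1)}{\prod_{z'\in\mathcal Z\setminus\{z\}}(z-z')} .
\]
It is a multiple of a divided difference, so it annihilates all polynomials of degree at most $2L+4$. Let $X_1$ and $X_0$ have as laws its normalized positive and negative parts. Their first $2L$ moments agree.

\textit{Total variation.} Both variables lie in $[a,a+b]$. The midpoint $m$ of this interval satisfies $m\ge\max\{1,b/2\}$. If $J=L$, then $b=MhL$. Otherwise $J\ge1/(2Mh)$ and $b\le2M^2h^2L^2$. In both cases $(b/2)^2/m\le M^2h^2L^2$. So Lemma~\ref{lem:poi} applies when $n\le1/(eM^2h^2L)$.

\textit{The weights.} By Lemma~\ref{lem:cheb} and \eqref{eq:sep}, $\sum_{j\ne J}h/(1-z_j)=O(1/M)$. By \eqref{eq:sep}, $\sum_{j\ne J}h^2/(1-z_j)^2=O(1/M^2)$. Taking logarithms, we obtain for $|u|\le5$
\[
\prod_{j\ne J}(1+hu-z_j)=\Omega'(1)\prod_{j\ne J}\Big(1+\frac{hu}{1-z_j}\Big)=\Omega'(1)\big(1+O(1/M)\big).
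\]
So the weights at $u=5,3,1,-1,-3,-5$ are $1,-5,10,-10,5,-1$, up to $O(1/M)$. For $j\ne J$, Lemma~\ref{lem:cheb} gives $|\omega(z_j)|\le C(h/|z_j-1|)^5$. By \eqref{eq:sep},
\[
\sum_{j\ne J}|\omega(z_j)|\,\big(|z_j-1|/h\big)^3=O(1/M^2).
\]
Let $U_j=(X_j-1)/h$. Let $U$ take the values $5,1,-3$ with probabilities $\frac1{16},\frac{10}{16},\frac5{16}$. We have shown that, uniformly in $L$ and $h$, every function $F$ with $|F(u)|=O(1+|u|^3)$ satisfies
\[
\E F(U_1)=\E F(U)+O(1/M),\qquad \E F(U_0)=\E F(-U)+O(1/M).
\]
In particular, $\E|X_j-1|^3\le Ch^3$.

\textit{The two options.} For $|y|\le1$, we have $\E(U-y)_+-\E(-U-y)_+=-3y/8$. By the intermediate value theorem, $\E(U_1-y)_+=\E(U_0-y)_+$ for some $y=O(1/M)$. At this point,
\[
\E(y-U_1)_+^2-\E(y-U_0)_+^2=\tfrac{45}{16}-\tfrac{35}{16}+O(1/M)\ge\tfrac12 .
\]
Dividing both $X_j$ by $1+hy$ gives (i). Also $\E(U_1-3)_+-\E(U_0-3)_+=\frac18+O(1/M)$, so dividing by $1+3h$ gives (ii). Either division changes only the constants in the other claims.
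\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We apply Proposition~\ref{prop:red} once for each term. Let $k_0=\max\{1,\lfloor4^{-q}d\rfloor\}$. Then
\begin{equation}\label{eq:k0}
cd\le k_0\le S/4,\qquad c\kappa\le\rho k_0^{1/q}\le\min\{\kappa,1/2\}.
\end{equation}

\textit{1) The variance term.} Take $|\cF|=k_0$, $\cL=\Ss\setminus\cF$ and $V=D\one_\cF$. Let $P$ spread mass $\mu$ evenly over $\cF$ and mass $1-\mu$ evenly over $\cL$. By symmetry, an optimal perturbation is constant on each block. So $\sigma_P(V)=D(\mu-w)_+$, where the movable mass $w$ does not depend on $\mu$ and lies in $[\frac12\rho k_0^{1/q},\rho k_0^{1/q}]$.

Let $\Pi_0$ and $\Pi_1$ be the point masses with $\mu_0=w+1/(8D)$ and $\mu_1=\mu_0+400\alpha$. For small $\epsilon$, conditions (a) and (b) hold with $\ell_0=1/8$ and $\ell_1=1/8+400\alpha D$. Also $c(\kappa+1/D)\le\mu_0\le5/8$. The KL divergence of one sample is at most $C\alpha^2/\mu_0$. By Pinsker's inequality, (c) holds with $n=\lfloor c\Nv\rfloor$. Since $\Nv\ge\epsilon^{-2}$, we have $n\ge1$ for small $\epsilon$. Hence $\SC\ge cSA\Nv$.

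\textit{2) Parameters for the dimension term.} We choose a large constant $C_1$, then a small constant $c_0$, then a large constant $C_2$, and finally the upper bound on $\epsilon$. Assume $\alpha\le c_0\kappa$. By part 1, we may also assume that
\begin{equation}\label{eq:dom}
\Nd/\log S\ge C_2\Nv\ge C_2\kappa/\alpha^2 .
\end{equation}
Define
\[
d_1=\begin{cases}\min\{S,\ d(c_0\kappa/\alpha)^{\frac1{p-1}}\},&p<2,\\ d,&p\ge2,\end{cases}
\qquad\tau=\frac\kappa{d_1},\qquad
h=\begin{cases}\sqrt{C_1\alpha/(\kappa\theta)},&p<\infty,\\ C_1\alpha/\kappa,&p=\infty,\end{cases}
\]
where $\theta=(d/d_1)^{p-1}\in[\alpha/(c_0\kappa),1]$ for finite $p$. The choice of $c_0$ makes $h$ as small as needed.

Let $n_0=1/(\tau h^2)$. It equals $d^{p-1}d_1^{2-p}/(C_1\alpha)$ for finite $p$, and $\kappa d/(C_1\alpha)^2$ for $p=\infty$. If $d<S$, then $\kappa=1$ and, for finite $p$, $d^{p-1}=\rho^{-p}$. Comparing with \eqref{eq:N} in each case gives
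\begin{equation}\label{eq:n0}
n_0\ge c\Nd .
\end{equation}
By \eqref{eq:dom} and \eqref{eq:n0}, $d_1\ge4$ when $C_2$ is large.

Partition $\Ss$ into three blocks. The block $\cF$ has $\lfloor d_1/4\rfloor$ states and carries the hidden information. The block $\cG$ has $k_0$ states and uses up the adversary's spare budget; it is empty if $p=\infty$. The remaining block $\cL$ has at least $S/2$ states.

Take $X_0,X_1$ from Lemma~\ref{lem:prior} with $L=\lceil\log_2(200S)\rceil$. Use option (i) for finite $p$ and option (ii) for $p=\infty$. For finite $p$, choose $\tau',\tau''\ge0$ so that
\begin{equation}\label{eq:budget}
\begin{split}
|\cL|\tau''&=|\cF|\tau\,\E\min\{X_0,1\}+|\cG|\tau',\\
\rho^p&=|\cF|\tau^p\,\E\min\{X_0,1\}^p+|\cG|\tau'^p+|\cL|\tau''^p .
\end{split}
\end{equation}
To see that this is possible, let the first equation define $\tau''$. At $\tau'=0$, the right side of the second is at most $2|\cF|\tau^p\le\frac12\kappa^pd^{1-p}=\rho^p/2$. It increases continuously and without bound in $\tau'$, so a solution exists. From $|\cG|\tau'^p\le\rho^p$ and \eqref{eq:k0},
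\begin{equation}\label{eq:sizes}
|\cG|\tau'\le\min\{\kappa,1/2\},\qquad \tau'\le C\kappa/d,\qquad \tau''\le3\kappa/S\le3\tau\le3\kappa/d .
\end{equation}

\textit{3) The priors.} Under hypothesis $j$, let $\tP_i=\tau X^{(i)}$ on $\cF$, where the $X^{(i)}$ are independent copies of $X_j$. Let $\tP_i=\tau'$ on $\cG$. For small $h$, the expected mass of these two blocks is at most $\frac38+\frac12$, and it is the same for both $j$. Let $\tP$ be the constant on $\cL$ for which $\E\|\tP\|_1=1$. Let $\Pi_j$ be the law of $P=\tP/\|\tP\|_1$.

For any fixed $V\in[0,D]^{\Ss}$, put $\ell_j=\E_j\sigma_{\tP}(V)\ge0$. By \eqref{eq:dom} and \eqref{eq:n0},
\begin{equation}\label{eq:fl}
\varphi:=D\tau h\sqrt{|\cF|}\le D\sqrt{\kappa/n_0}\le C\alpha D/\sqrt{C_2}.
\end{equation}
Lemma~\ref{lem:dual} and the Efron--Stein inequality give $\Var(\sigma_{\tP}(V))\le C\varphi^2$. Moreover, $|\sigma_P(V)-\sigma_{\tP}(V)|\le2D\,\big|\|\tP\|_1-1\big|$, and the right side has second moment at most $C\varphi^2$. By Chebyshev's inequality, (b) holds when $C_2$ is large.

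For (c), let $n=\lfloor cn_0/L\rfloor$, and consider independent Poisson counts with means $16n\tP_i$. By Lemma~\ref{lem:prior}, the two laws of the count vector are within $|\cF|2^{-L}\le0.005$. Since $\|\tP\|_1\ge1/8$, the total count is below $n$ with probability at most $e^{-n/4}$. Otherwise, ordering the counted items at random and keeping the first $n$ gives $n$ independent samples from $P$. By \eqref{eq:dom}, $n$ is large when $C_2$ is large, so (c) holds.

It remains to choose $V$ so that (a) holds and $\ell_1\le2$.

\textit{4) The gap for $p=\infty$.} Here $\tau=\rho$. Let $V=D\one_\cF$. Since $|\cL|\ge|\cF|$, the adversary can remove $\min\{\tP_i,\rho\}$ from every state of $\cF$, and no more. So $\sigma_{\tP}(V)=D\tau\sum_i(X^{(i)}-1)_+$. By (ii), $\ell_1-\ell_0\ge cD\kappa h\ge400\alpha D$ when $C_1$ is large. Also $\ell_1\le CD\kappa h=CC_1\epsilon/H\le2$ for small $\epsilon$.

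\textit{5) The gap for finite $p$.} We choose the multipliers first and fit $V$ to them. Let $\beta=c_1D(d/\kappa)^{p-1}$, $\lambda=\beta\rho^p/p$ and $\eta=\beta\tau''^{\,p-1}$. Set
\[
V=\eta+\beta\tau^{p-1}\ \text{ on }\cF,\qquad V=\eta+\beta\tau'^{\,p-1}\ \text{ on }\cG,\qquad V=0\ \text{ on }\cL .
\]
By \eqref{eq:sizes}, a small constant $c_1$, independent of $C_1,c_0,C_2$, ensures $V\le D$. On $\cF$ we have $V\le CD\theta$. The maximizers in \eqref{eq:Phi} at $\tP$ form the vector
\[
x_i=\tau\min\{X^{(i)},1\}\ \text{ on }\cF,\qquad x_i=\tau'\ \text{ on }\cG,\qquad x_i=-\tau''\ \text{ on }\cL .
\]
By (i) and \eqref{eq:budget}, $\E_j\sum_ix_i=0$ for both $j$, and $\E_0\|x\|_p^p=\rho^p$. For all $y\ge0$,
\[
\min\{y,1\}^p=1-p(1-y)_++\tfrac{p(p-1)}2(1-y)_+^2+O\big((1-y)_+^3\big).
\]
The linear term has the same mean under both priors. So for small $h$, option (i) gives
\begin{equation}\label{eq:excess}
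c|\cF|\tau^ph^2\le\E_1\|x\|_p^p-\rho^p\le C|\cF|\tau^ph^2 .
\end{equation}
Let $\ell=\E_j(\tP-x)V$. By (i), it does not depend on $j$, and $\ell\le CD\theta\kappa h\le CD\sqrt{C_1\alpha}\le C\sqrt{C_1\epsilon}$.

Weak duality gives
\[
\sigma_{\tP}(V)\ge(\tP-x)V+\eta\sum_ix_i+\frac\beta p\big(\|x\|_p^p-\rho^p\big).
\]
Take expectations under hypothesis $1$. By \eqref{eq:excess}, for large $C_1$,
\begin{equation}\label{eq:l1}
\ell_1\ge\ell+cD\kappa\theta h^2=\ell+cC_1\alpha D\ge\ell+500\alpha D .
\end{equation}

For upper bounds, we make $x$ feasible in \eqref{eq:R}. First shrink its positive or its negative part until the entries sum to zero. This lowers $xV$ by at most $D|\sum_ix_i|$ and does not increase the norm. Then scale the whole vector into the ball. Since $xV\le2\kappa D$, we obtain
\[
\sigma_{\tP}(V)\le(\tP-x)V+D\Big|\sum_ix_i\Big|+2\kappa D\rho^{-p}\big(\|x\|_p^p-\rho^p\big)_+ .
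\]
The standard deviations of $\sum_ix_i$ and $\|x\|_p^p$ are at most $C\tau h|\cF|^{1/2}$ and $C\tau^ph|\cF|^{1/2}$. Also $\kappa\rho^{-p}\tau^{p-1}=\theta\le1$. Using \eqref{eq:excess} again,
\[
\ell_0\le\ell+C\varphi,\qquad \ell_1\le\ell+C\varphi+CC_1\alpha D .
\]
With \eqref{eq:fl} and \eqref{eq:l1}, the first bound proves (a) for large $C_2$. The second gives $\ell_1\le2$ for small $\epsilon$.

Proposition~\ref{prop:red} and \eqref{eq:n0} now give $\SC\ge cSA\Nd/\log S$. Combining this with part 1 proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:debias}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:deb}}]
Assume $\min V=0$, and let $m_i=\sqrt{2NP_i}$. By Lemma~\ref{lem:dual}, $\sigma_P(V)$ is within $\xi/4$ of the maximum of $\sum_if_i(m_i)-\lambda$ over $\Theta_{\xi/4}$. So it suffices to compare $\sum_i(\psi*f_i)(Y_i)$ with $\sum_if_i(m_i)$ at each grid point. Since $\psi*f_i$ is even, \eqref{eq:gauss} allows us to replace $Y_i$ by $m_i+Z_i$.

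\textit{Bias.} Let $\zeta$ have density $\chi$. The convolution of $\psi$ with the standard normal density has Fourier transform $\widehat\chi(\omega/\sqrt L)$. Hence
\[
\E(\psi*f_i)(m_i+Z_i)=\E f_i(m_i+\zeta/\sqrt L).
\]
For finite $p$, the function $f_i'$ is locally absolutely continuous. With $y=u^2/(2N)$, \eqref{eq:curv} gives almost everywhere
\[
|f_i''(u)|=\frac1N\big|V_i-\phi_i'(y)-2y\phi_i''(y)\big|\le\frac{CD}N .
\]
Since $\E\zeta=0$, the total bias is at most $CDS/(NL)$.

For $p=\infty$, the quadratic part of $f_i$ obeys the same bound. The part $u\mapsto\phi_i(u^2/(2N))$ is $CD\sqrt{\rho/N}$-Lipschitz. It adds at most $CDS\sqrt{\rho/(NL)}=CD\sqrt{\kappa S/(NL)}$.

In both cases, $NL\ge C\Nd$ and $\alpha\le\kappa$ make the total bias at most $\alpha D/32=\xi/4$.

\textit{Fluctuation.} The transform $\widehat\psi$ is smooth and supported on $[-\sqrt L,\sqrt L]$. Therefore
\[
(1+u^4)|\psi(u)|\le\|\widehat\psi\|_1+\|\widehat\psi^{(4)}\|_1\le Ce^L .
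\]
Since $|f_i'(u)|\le2D|u|/N$, it follows that $|(\psi*f_i)'(u)|\le Ce^LD(1+|u|)/N$. Thus
\[
|(\psi*f_i)(m_i+Z_i)-(\psi*f_i)(m_i)|\le\frac{Ce^LD}N(1+m_i+|Z_i|)|Z_i| .
\]
After centering, the $i$th summand has sub-exponential norm at most $a_i=Ce^LD(1+m_i)/N$. Using $\sum_im_i^2=2N$ and $S\le\Nd\le NL$, we get
\[
\|a\|_2\le Ce^LD\frac{\sqrt{S+N}}N\le\frac{CDLe^L}{\sqrt{\Nd}} .
\]
Apply Lemma~\ref{lem:subexp} and a union bound, noting that $\log(2|\Theta_{\xi/4}|)\le Ct$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:debias}}]
\textit{1) Removing the dependence on the data.} Fix a state $s$ and a sequence $(z_0,\dots,z_{K-1})$ of multiples of $\xi$ in $[0,H]$. Run Algorithm~\ref{alg} with $V_k(s)$ overwritten by $z_k$. The resulting value vectors do not depend on the data at $s$. The actual run is one of these at most $(H/\xi+1)^K$ runs.

Apply Proposition~\ref{prop:deb} to every pair $(s,a)$ and to every iterate of span at most $2D$ in every such run. The union bound requires $t=CH\iota^2$. The error is then at most
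\[
\frac\xi2+\frac{C\alpha D\,Le^L}{\sqrt G}\le\frac\xi2+C\xi\,G^{-1/4}\log G\le\xi,
\]
provided that $G$ exceeds a large constant. So with probability at least $1-\delta$, for all $k<K$ and all $(s,a)$,
\begin{equation}\label{eq:good}
\spn(V_k)\le2D\quad\Longrightarrow\quad|\widetilde\sigma_{s,a}(V_k)-\sigma_{P^o_{s,a}}(V_k)|\le\xi .
\end{equation}

\textit{2) The iteration.} We prove $V_k\le T^{\pi_k}V_k$ by induction. It holds for $V_0=0$. If it holds at step $k$, Lemma~\ref{lem:basic} gives $\spn(V_k)\le2D$. By \eqref{eq:good},
\[
0\le r(s,a)+\gamma\sigma_{P^o_{s,a}}(V_k)-Q_k(s,a)\le3\xi .
\]
At updated states, the left inequality gives $V_{k+1}(s)\le(T^{\pi_{k+1}}V_k)(s)$. At the other states, this follows from the induction hypothesis. Since $V_k\le V_{k+1}$, monotonicity completes the induction.

The right inequality gives $V_{k+1}\ge TV_k-3\xi$. Therefore
\[
V^{\pi_K}\ge V_K\ge V^*-\gamma^KH-3\xi H\ge V^*-\epsilon .\qedhere
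\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
If $N<c'\Nd/\log S$ for a small constant $c'$, the claim follows from Theorem~\ref{thm:lower}. Otherwise $N\alpha^2\ge c'G\iota^3$, so $Se^{-2N\alpha^2}\le0.1$ when $G$ is large.

\textit{1) The instance.} Let $|\cF|=\lfloor S/2\rfloor$ and $\cL=\Ss\setminus\cF$. Let $x$ equal $\tau$ on $\cF$ and $-\tau''=-\tau|\cF|/|\cL|$ on $\cL$, where $\tau>0$ is chosen so that $\|x\|_p=\rho$. Then $c\kappa/S\le\tau\le1/2$ and $|\cF|\tau\le1$.

In the nominal model, each state of $\cF$ is absorbing with reward $1$. Each state of $\cL$ has one \textit{risky} action with reward $0$. Its nominal distribution $P$ puts mass $\tau$ on each state of $\cF$ and spreads the rest evenly over $\cL$. All other actions are \textit{safe}: they stay in place and pay $2\epsilon/H$.

Playing safe actions gives $V^*\ge2\epsilon$. The policy that is risky throughout $\cL$ has robust value $0$ there, because $P-x\in\B(P)$ never leaves $\cL$. We show that REVI returns this policy.

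\textit{2) The empirical adversary cannot remove all the mass.} Apply \eqref{eq:Phi} to $V=\one_\cF$. For finite $p$, use $\beta=1/(\tau^{p-1}+\tau''^{\,p-1})$ and $\eta=\beta\tau''^{\,p-1}$. For $p=\infty$, use $\eta=0$. Then $x$ attains the maxima in \eqref{eq:Phi} at $P$, so $\Phi_{\eta,\lambda}(P)=|\cF|\tau$. On $\cL$, the functions $\phi_i$ are constant. On $\cF$, \eqref{eq:der} gives
\[
\phi_i(\tau)-\phi_i(y)\ge c\,(\tau-y)_+^2/\tau\quad(p<\infty),\qquad \phi_i(\tau)-\phi_i(y)=(\tau-y)_+\quad(p=\infty).
\]
A centered binomial variable $B$ with variance $v$ has $\E B^4\le3v^2+v$. By H\"older's inequality, $\E|B|\ge v/\sqrt{3v+1}$. Hence $\E(\tau-\hP_i)_+\ge c\min\{\tau,\sqrt{\tau/N}\}$ for $i\in\cF$.

Let $Z=\hP(\cF)-\Phi_{\eta,\lambda}(\hP)$. By weak duality, $\sigma_{\hP}(\one_\cF)\ge Z$. The preceding bounds give
\[
\E Z\ge c\min\{\kappa,S/N\}\quad(p<\infty),\qquad \E Z\ge c\min\{\kappa,\sqrt{\kappa S/N}\}\quad(p=\infty).
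\]
So $\E Z\ge33\alpha$ when $\alpha/\kappa$ and $N/\Nd$ are small enough. Changing one sample changes $Z$ by at most $1/N$. By McDiarmid's inequality, with probability at least $0.9$ we have $\sigma_{\hP}(\one_\cF)\ge32\alpha$ for the risky action at every state of $\cL$.

\textit{3) REVI chooses the risky action.} On this event, let $W=4\epsilon+\frac D4\one_\cF$. Its empirical Bellman update is at least $\gamma(4\epsilon+8\alpha D)\ge4\epsilon$ on $\cL$. On $\cF$, it is at least $1+\gamma(4\epsilon+(1-\rho)D/4)\ge4\epsilon+D/4$, provided that $\epsilon\le1/4$. Hence $\hV\ge W\ge4\epsilon$. For every safe action at $s\in\cL$,
\[
\widehat Q^*(s,a)\le2\epsilon/H+\gamma\hV(s)\le\hV(s)-2\epsilon/H .
\]
By \eqref{eq:greedy}, REVI selects no safe action. Its output is therefore suboptimal by at least $2\epsilon$, with probability at least $0.9$.
\end{proof}

\end{document}
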